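# Exact Optimality of Contrastive Divergence: One, Two or Infinitely Many Negative Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Online contrastive divergence (CD) can estimate the parameter of an exponential family with an asymptotic variance at most four times the Cramér–Rao bound. We ask whether a better Markov kernel can close this gap. With one negative sample per observation, the bound can be attained on a set of parameters of positive measure if and only if the sufficient statistic is Gaussian. With two coupled negative samples, it can be attained whenever the statistic has a log-concave density, in any dimension, and also for multimodal perturbations of such densities. If the statistic takes finitely many values in $\mathbb Z^p$, no finite number suffices: at almost every parameter, the least excess variance with $K$ negative samples is $K^{-(p+2)+o(1)}$.

## 1 Introduction

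Once an estimator is known to converge at the parametric rate, its accuracy is decided by the constant in front of that rate. The benchmark for this constant is the Cramér–Rao bound, which maximum likelihood attains. When the normalizing constant of a model is intractable, maximum likelihood must be replaced by a surrogate, and one would like to know how much efficiency the surrogate has to give up.

Contrastive divergence [2] is a standard surrogate. It moves each observation with a Markov kernel that preserves the current model, and updates the parameter by comparing the observation with the resulting *negative sample*. For exponential families, Jiang et al. [3] proved consistency at the rate $n^{-1/3}$. Glaser, Huang and Gretton [1] obtained the rate $n^{-1/2}$, and showed that averaged online CD with chains of logarithmic length comes within a factor 4 of the Cramér–Rao bound. They trace this factor to the variance of the negative sample, which a longer chain does not remove.

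Even a perfect, independent negative sample doubles the variance, and $K$ of them multiply it by $1+1/K$. However, CD only requires its kernel to preserve the model. Negative samples may depend on the observation, and on one another, in any way compatible with that requirement. This raises a question: *is the extra variance a property of CD itself, or only of the kernels that are usually chosen?*

**Contributions.** We optimize the asymptotic variance of averaged online CD over invariant kernels. The number of negative samples needed for exact optimality depends on the law of the sufficient statistic $\phi(X)\in\mathbb R^p$.

| Law of $\phi(X)$ | Negative samples needed at almost every parameter |
|---|---|
| Gaussian | one, and no other family has this property (Theorem 3.2) |
| Non-Gaussian, with a density that is log-concave up to a compact perturbation | exactly two, for every $p$ (Theorem 4.1) |
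| Finitely supported in $\mathbb Z^p$ | no finite number; the best excess is $K^{-(p+2)+o(1)}$ (Theorem 4.2) |

Section 3 computes the asymptotic variance for a general kernel and reduces the case of one negative sample to a Monge–Ampère equation. Section 4 treats several negative samples, using a new coupling of continuous laws and, in the discrete case, Diophantine approximation.

In all three cases, the optimal negative samples remember the observation. The limit of long, well-mixed chains is therefore not the statistically optimal regime for online CD.

## 2 Contrastive Divergence with Coupled Negative Samples

**Exponential families.** On a standard Borel space, let
$$p_\psi(dx)=e^{\psi\cdot\phi(x)-\Lambda(\psi)}c(dx),\qquad \Lambda(\psi)=\log\int e^{\psi\cdot\phi}\,dc,\qquad \mathcal D=\{\psi\in\mathbb R^p:\Lambda(\psi)<\infty\}.$$
Under $p_\psi$, the statistic $\phi$ has mean $\mu(\psi)=\nabla\Lambda(\psi)$. Its covariance is the Fisher information $\mathcal I(\psi)=\nabla^2\Lambda(\psi)$. We observe i.i.d. samples $X_1,X_2,\dots$ from $p_{\psi^\star}$, where $\psi^\star$ belongs to a known set $\Psi\subset\mathcal D$.

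**Samplers.** A *$K$-sampler* is a Markov kernel $Q_\psi(x,d\tilde x_1\cdots d\tilde x_K)$, jointly measurable in $(\psi,x)$, each of whose $K$ marginals leaves $p_\psi$ invariant. Running $m$ steps of an invariant chain gives a 1-sampler, which is the setting of [1]. Running $K$ such chains from the same point, with any coupling of their randomness, gives a $K$-sampler.

**The algorithm.** Starting from $\psi_0\in\Psi$, online CD draws $(\tilde X_{t,k})_{k\le K}\sim Q_{\psi_{t-1}}(X_t,\cdot)$ and sets
$$h_t=\phi(X_t)-\frac1K\sum_{k=1}^K\phi(\tilde X_{t,k}),\qquad \psi_t=\mathrm{Proj}_\Psi(\psi_{t-1}+\eta_th_t).$$
We take $\eta_t=\eta_1t^{-\beta}$ with $\eta_1>0$ and $\beta\in(\frac12,1)$. The estimator is $\bar\psi_n=\frac1n\sum_{t=1}^n\psi_t$.

## 3 Asymptotic variance of online CD

### 3.1 Preliminaries and Assumptions

Let $\mathbb E_\psi$ denote expectation when $X\sim p_\psi$ and $(\tilde X_k)\sim Q_\psi(X,\cdot)$. With $h=\phi(X)-\frac1K\sum_k\phi(\tilde X_k)$, define
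$$J(\psi)=\mathbb E_\psi\big[h\,(\phi(X)-\mu(\psi))^\top\big],\qquad \Gamma(\psi)=\mathbb E_\psi[hh^\top].$$

**Assumption A1.** The family is minimal and $\mathcal D$ is open. The set $\Psi$ is compact and convex, and contains $\psi^\star$ in its interior.

**Assumption A2.** For some $\lambda_0>0$, we have $u^\top J(\psi)u\ge\lambda_0|u|^2$ for all $u\in\mathbb R^p$ and $\psi\in\Psi$.

**Assumption A3.** $\Gamma$ is continuous at $\psi^\star$, and $\|J(\psi)-J(\psi^\star)\|=O(|\psi-\psi^\star|)$.

A1 is in force throughout. A sampler satisfying A2 is called *admissible*. Invariance gives
$$2u^\top Ju=\frac1K\sum_k\mathbb E_\psi\big(u\cdot\phi(X)-u\cdot\phi(\tilde X_k)\big)^2,\tag{1}$$
so A2 says that the sampler moves every linear statistic. It follows from a uniform spectral gap, but does not require ergodicity. A3 is not assumed in [1]. We use it only to identify the limiting variance of a fixed sampler.

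### 3.2 Results

#### 3.2.1 An exact variance formula

**Proposition 3.1.** *Under A1–A3,*
$$n\,\mathbb E\big[(\bar\psi_n-\psi^\star)(\bar\psi_n-\psi^\star)^\top\big]\longrightarrow V(\psi^\star),\qquad V:=J^{-1}\Gamma J^{-\top}.$$

The proof, in Appendix B, is the averaging argument of [4, 5], together with a check that the mean update points towards $\psi^\star$.

To compare $V$ with the Cramér–Rao bound $\mathcal I^{-1}$, let $R=h-J\mathcal I^{-1}(\phi(X)-\mu)$. This residual is uncorrelated with $\phi(X)$, so
$$V=\mathcal I^{-1}+J^{-1}\mathbb E_\psi[RR^\top]J^{-\top}.$$
We measure inefficiency by the *excess*
$$e(\psi):=\operatorname{tr}(\mathcal IV)-p=\mathbb E_\psi\big|\mathcal I^{1/2}J^{-1}R\big|^2.\tag{2}$$
It vanishes exactly when $V=\mathcal I^{-1}$, and it is unchanged by invertible affine transformations of $\phi$. For $K$ independent perfect samples, $V=(1+1/K)\mathcal I^{-1}$ and $e=p/K$.

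#### 3.2.2 Optimality with one negative sample

Take $K=1$ and standardize the two samples:
$$S=\mathcal I^{-1/2}(\phi(X)-\mu),\qquad S'=\mathcal I^{-1/2}(\phi(\tilde X)-\mu).$$
Put $A=\mathbb E_\psi[S'S^\top]$ and $\tau=\mathbb E_\psi[|S|^2S]$. Let $W$ be the 2-Wasserstein distance between the laws of $S$ and $-S$. Both $\tau$ and $W$ depend on the model alone.

**Theorem 3.2 (One negative sample).**

1. *If $\phi(X)$ is Gaussian, some admissible 1-sampler satisfies A3 and has $e=0$ at every parameter.*
2. *Otherwise $\tau(\psi)\neq0$ for almost every $\psi\in\Psi$. At each such $\psi$, every admissible 1-sampler has*
$$e(\psi)\ \ge\ \frac{|(\mathrm{Id}-A)\tau|^2}{64\,\mathbb E_\psi|S|^4}\ >\ 0.$$
3. *If the kernel is reversible, or if $p=1$, every admissible 1-sampler has*
$$e(\psi)\ \ge\ \frac{pW^2}{4p-W^2}.$$
*For $p=1$, the countermonotone coupling attains this bound.*

Appendix C contains the proof. Exact optimality at $\psi$ forces a linear symmetry of the law of $S$ with no nonzero fixed vector, and such a symmetry forces $\tau=0$. If this happens on a set of positive measure, then $\det\nabla^2\Lambda$ is constant, and the Jörgens–Calabi–Pogorelov theorem makes $\Lambda$ quadratic.

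*Remark (Examples).* For the exponential distribution, the countermonotone correlation is $1-\pi^2/6$ [8]. The best variance with one negative sample is therefore exactly $12/\pi^2\approx1.216$ times the Cramér–Rao bound.

For $p_\psi=N(P^{-1}\psi,P^{-1})$ and $\phi(x)=x$, a familiar local kernel is optimal. Perform one sweep of Adler's over-relaxation [7] at full strength, $x_i\leftarrow2\,\mathbb E[x_i\mid x_{-i}]-x_i$. The sweep acts on $z=x-\mu$ by a fixed matrix $M$. If $Mz=z$, then no coordinate moved, so $Pz=0$ and $z=0$. Thus $h=(\mathrm{Id}-M)(X-\mu)$ with $\mathrm{Id}-M$ invertible. This gives A2 by (1), and also A3 and $R=0$.

## 4 Optimality with several negative samples

### 4.1 Continuous statistics: two negative samples suffice

If the negative samples are independent of the observation, then $R=0$ requires their statistics to have a constant sum. For the uniform law on a $p$-dimensional simplex this takes at least $p+1$ samples. For the exponential distribution it is impossible, since the summands are nonnegative and unbounded. Dependence on the observation removes both obstructions.

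**Theorem 4.1 (Two negative samples).** *Suppose that the image of $c$ under $\phi$ has Lebesgue density $e^{g-f}$, where $f:\mathbb R^p\to(-\infty,\infty]$ is convex and $g$ is Lipschitz with compact support. For every $a<1$ sufficiently close to 1, there is a 2-sampler such that, for all $\psi\in\Psi$,*
$$\phi(X)-\frac{\phi(\tilde X_1)+\phi(\tilde X_2)}2=(1-a)\big(\phi(X)-\mu(\psi)\big)\quad\text{almost surely}.\tag{3}$$
*This sampler satisfies A2 and A3, and $V=\mathcal I^{-1}$ throughout $\Psi$.*

By (3), the CD iterates coincide with those of stochastic gradient ascent on the exact log-likelihood, with steps $(1-a)\eta_t$. The hypothesis covers all log-concave densities, and also non-log-concave ones such as $e^{-(|y|^2-1)^2}$.

The proof is in Appendix D. For $Y=\phi(X)-\mu$, it constructs two copies $Y_1,Y_2$ of $Y$ whose midpoint is $aY$. The law of $aY$ is spread into the law of $Y$ by repeatedly splitting mass symmetrically. When $a$ is close to 1, the total mass being split is dominated by the law of $aY$, so all the splittings can be carried out at once.

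### 4.2 Discrete statistics: the optimal rate in $K$

We now consider models such as fully visible Boltzmann machines and random graph models built on subgraph counts.

**Theorem 4.2 (Finite integer statistics).** *Suppose that $\phi$ takes finitely many values, all in $\mathbb Z^p$. There are a set $G\subset\Psi$ of full measure and admissible $K$-samplers $Q^K$, defined for all large $K$, with the following property. For every $\psi^\star\in G$ and $\varepsilon>0$, there are constants $c,C>0$ such that:*

1. *for every $K\ge1$, every admissible $K$-sampler has $e(\psi^\star)\ge cK^{-p-2-\varepsilon}$;*
2. *$Q^K$ satisfies A3 at $\psi^\star$ and has $e(\psi^\star)\le CK^{-p-2+\varepsilon}$.*

The samplers $Q^K$ do not depend on $\psi^\star$, while the lower bound also covers samplers designed with knowledge of $\psi^\star$.

Appendix E gives the proof. The exponent arises because $Kh$ is integer-valued and has mean zero. For a coordinate of $Kh$ to be nearly affine in $\phi(X)$, there must be an integer vector $b$ of length $O(K)$ with $b\cdot\mu$ close to an integer. The best such approximation has error about $K^{-p}$, and division by $K$ contributes a further $K^{-2}$ to the variance. Negative samples that ignore the observation force $b$ to be $K$ times a coordinate vector, and so lose this choice.

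## 5 Related Work

Our starting point is the factor 4 of Glaser, Huang and Gretton [1], which builds on [3]. Yuille [11] earlier analyzed CD as a stochastic approximation scheme, and Berglund and Raiko [12] measured the variance of its updates. These works take the kernel as given. Chehab et al. [13] study an analogous design problem, the choice of noise in noise-contrastive estimation.

Antithetic sampling goes back to [14], and antithetically coupled chains are developed in [15, 16]. Whether prescribed marginals admit a coupling with constant sum is the question of *joint mixability* [17]. The survey [18] describes the main positive results, which concern one-dimensional or symmetric laws. In this language, Appendix D shows that the laws of $Y$, $Y$ and $-2aY$ are jointly mixable.

Kokonendji and Masmoudi [10] used the Jörgens–Calabi–Pogorelov theorem to characterize infinitely divisible families by $\det\mathcal I$, and we borrow that idea. What is new in Theorem 3.2 is the passage from the efficiency of CD to this determinant. The number-theoretic tools in Appendix E are classical [20].

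## 6 Discussion

The variance added by one negative sample is unavoidable outside Gaussian families. A second negative sample removes it for a broad class of continuous families, while finite integer statistics retain an arithmetic obstruction for every $K$.

These results describe statistical limits. The lower bounds hold whatever the cost of the sampler, and we do not claim that the samplers of Section 4 are cheap. Indeed, (3) shows that one call to the sampler of Theorem 4.1 reveals $\nabla\Lambda(\psi)$.

Two questions remain. Theorem 3.2 rules out exact optimality for every admissible kernel, but for nonreversible kernels its bound degenerates as $J$ becomes singular, and we do not determine the infimum of the excess in general. We also do not treat several negative samples for statistics on a curved set, such as $\phi(x)=(x,x^2)$.

# Supplementary Material

Appendices B, C, D and E prove Proposition 3.1 and Theorems 3.2, 4.1 and 4.2, in that order.

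## A Notations

The letters $c,C$ denote positive constants that may change from line to line. The closed ball of radius $r$ about the origin is $\mathbb B_r$, and $\|x\|_{\mathbb Z}$ is the distance from $x$ to the nearest integer.

The conditional law of $X$ given $\phi(X)$ does not depend on $\psi$. To build a sampler, it therefore suffices to couple the values of $\phi$, and then draw each $\tilde X_k$ from this conditional law.

## B Proof of the variance formula

Write $\theta=\psi-\psi^\star$ and
$$r=\frac{dp_{\psi^\star}}{dp_\psi}=e^{-\theta\cdot\phi+\Lambda(\psi)-\Lambda(\psi^\star)}.$$
Given $\psi_{t-1}=\psi$, the conditional mean of a function $F(h_t)$ is $\mathbb E_\psi[r(X)F(h)]$. Put $H(\psi)=\mathbb E_\psi[r(X)h]$.

**Step 1: moments and linearization.** By A1 and invariance, every moment of $h$ under $\mathbb E_\psi$ is bounded on $\Psi$. For small $\delta>0$, so is
$$\mathbb E_\psi r^{1+\delta}=\exp\big(\Lambda(\psi^\star-\delta\theta)+\delta\Lambda(\psi)-(1+\delta)\Lambda(\psi^\star)\big).$$
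By Hölder's inequality, each conditional moment of $h_t$ is uniformly bounded.

As $\theta\to0$, we have $r=1-\theta\cdot(\phi-\mu(\psi))+O(|\theta|^2)$ in $L^2(p_\psi)$. Since $\mathbb E_\psi h=0$, A3 gives
$$H(\psi)=-J(\psi^\star)\theta+O(|\theta|^2).\tag{4}$$
This extends to all of $\Psi$ because $H$ is bounded. Likewise, the conditional covariance of $h_t$ tends to $\Gamma(\psi^\star)$ as $\theta\to0$.

**Step 2: drift.** Let $\Delta=\phi(X)-\phi(\tilde X_k)$, with $k$ an independent uniform index. Then $r(X)e^{\theta\cdot\Delta}=r(\tilde X_k)$, which has mean 1 by invariance. This is a form of Jarzynski's identity [6]. Hence
$$-\theta\cdot H(\psi)=\mathbb E_\psi\big[r(X)(e^{\theta\cdot\Delta}-1-\theta\cdot\Delta)\big]\ge\tfrac13\,\mathbb E_\psi\big[r(X)\min\{(\theta\cdot\Delta)^2,1\}\big].$$
For a unit vector $u$, (1) gives $\mathbb E_\psi(u\cdot\Delta)^2\ge2\lambda_0$. By the Paley–Zygmund inequality, $(u\cdot\Delta)^2\ge\lambda_0$ with probability at least some $c_1>0$, uniformly in $u$ and $\psi$. Since $\mathbb E_\psi|\log r|$ is bounded, there is $c_2>0$ such that $r<c_2$ has probability at most $c_1/2$. As $\Psi$ is bounded, we obtain
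$$\theta\cdot H(\psi)\le-c|\theta|^2\quad\text{on }\Psi.$$

**Step 3: size of the iterates.** Put $\theta_t=\psi_t-\psi^\star$. Projection is a contraction, so
$$|\theta_t|^2\le|\theta_{t-1}|^2+2\eta_t\theta_{t-1}\cdot h_t+\eta_t^2|h_t|^2.$$
Taking expectations of this inequality and of its square gives
$$\mathbb E|\theta_t|^2\le(1-c\eta_t)\mathbb E|\theta_{t-1}|^2+C\eta_t^2,$$
$$\mathbb E|\theta_t|^4\le(1-c\eta_t)\mathbb E|\theta_{t-1}|^4+C\eta_t^2\,\mathbb E|\theta_{t-1}|^2+C\eta_t^4.$$
Since $\eta_{t-1}/\eta_t=1+o(\eta_t)$, induction yields $\mathbb E|\theta_t|^2=O(\eta_t)$ and $\mathbb E|\theta_t|^4=O(\eta_t^2)$.

**Step 4: averaging.** Write $\theta_t=\theta_{t-1}+\eta_t(h_t+\Pi_t)$, where $\Pi_t$ accounts for the projection. We have $|\Pi_t|\le|h_t|$, and $\Pi_t=0$ unless $|\theta_{t-1}|+\eta_t|h_t|\ge\operatorname{dist}(\psi^\star,\partial\Psi)$. Thus
$$\mathbb E|\Pi_t|^2\le C\,\mathbb E\big[|h_t|^2(|\theta_{t-1}|+\eta_t|h_t|)^4\big]=O(\eta_t^2).$$
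With $\xi_t=h_t-H(\psi_{t-1})$, equation (4) now gives
$$J(\psi^\star)\theta_{t-1}=\xi_t+\frac{\theta_{t-1}-\theta_t}{\eta_t}+O_{L^2}(\eta_t).$$
Sum over $t\le n$. The last terms contribute $O(n^{1-\beta})$ in $L^2$. By summation by parts and Step 3, the middle terms contribute $O(n^{\beta/2})$. Both are $o(\sqrt n)$. The $\xi_t$ are martingale differences with $\mathbb E[\xi_t\xi_t^\top]\to\Gamma(\psi^\star)$, which proves the proposition. ∎

## C Proofs for one negative sample

### C.1 A rigidity lemma

We use three standard facts about smooth convex functions [9]. In the first two, $\Omega$ is a bounded convex domain and the functions are continuous up to its boundary.

- *Comparison.* If $\det\nabla^2u=\det\nabla^2v$ in $\Omega$ and $u\le v$ on $\partial\Omega$, then $u\le v$ in $\Omega$.
- *Aleksandrov's estimate.* If $u=0$ on $\partial\Omega$, then $|u(x)|^p\le C_p\operatorname{diam}(\Omega)^{p-1}\operatorname{dist}(x,\partial\Omega)\int_\Omega\det\nabla^2u$.
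- *Jörgens–Calabi–Pogorelov.* If $\det\nabla^2u$ is a positive constant on all of $\mathbb R^p$, then $u$ is quadratic.

**Lemma C.1.** *If $\det\mathcal I$ is constant on $\mathcal D$, then $\phi(X)$ is Gaussian.*

*Proof.* By the third fact, it suffices to show that $\mathcal D=\mathbb R^p$. We use the usual normalization of sublevel sets.

Translate $\Lambda$ and subtract an affine function, so that $0\in\mathcal D$ and $\Lambda\ge\Lambda(0)=0$. By Fatou's lemma and the openness of $\mathcal D$, $\Lambda$ tends to infinity at $\partial\mathcal D$. Hence $\Omega_s=\{\Lambda<s\}$ is a bounded convex domain whose closure lies in $\mathcal D$.

By John's lemma, some affine map $T$ satisfies $\mathbb B_1\subset T\overline{\Omega}_s\subset\mathbb B_p$. Choose $b>0$ so that $u=b(\Lambda\circ T^{-1}-s)$ has $\det\nabla^2u=1$. Comparison with $(|x|^2-1)/2$ on $\mathbb B_1$ gives $-bs=\min u\le-\frac12$. Therefore $u\le-\frac14$ on $T\Omega_{s/2}$.

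By Aleksandrov's estimate, $T\Omega_{s/2}$ is at distance at least $c_p$ from $\partial(T\Omega_s)$. Since $|Tx-T0|\le2p$ for $x\in\Omega_s$, we get
$$\Big(1+\frac{c_p}{4p}\Big)\Omega_{s/2}\subset\Omega_s.$$
Taking the union over $s$ shows that $\mathcal D$ is stable under a dilation of ratio greater than 1. It contains a neighbourhood of 0, so it equals $\mathbb R^p$. ∎

### C.2 Proof of Theorem 3.2

**Part 1.** Take $\phi(\tilde X)=2\mu-\phi(X)$. Then $R=0$, and $J=2\mathcal I$ and $\Gamma=4\mathcal I$ are constant.

**Part 2.** The third derivatives of $\Lambda$ are the third central moments of $\phi$, so
$$\tau=\mathcal I^{-1/2}\nabla\log\det\mathcal I.$$
The function $\log\det\mathcal I$ is real-analytic on the connected set $\mathcal D$. If $\tau$ vanished on a set of positive measure, this function would be constant, and Lemma C.1 would make $\phi(X)$ Gaussian.

We have $\mathrm{Id}-A=\mathcal I^{-1/2}J\mathcal I^{-1/2}$, which is invertible by A2. Formula (2) reads
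$$e=\mathbb E_\psi\big|(\mathrm{Id}-A)^{-1}(S'-AS)\big|^2.$$
The singular values $s_i$ of $A$ lie in $[0,1]$. Consequently
$$d^2:=\mathbb E_\psi|S'-AS|^2=\sum_i(1-s_i^2)\le4e.$$
If $O$ is an orthogonal polar factor of $A$, then
$$\mathbb E_\psi(|S'|-|S|)^2\le\mathbb E_\psi|S'-OS|^2=2\sum_i(1-s_i)\le2d^2.$$
Since $S$ and $S'$ have the same law,
$$(\mathrm{Id}-A)\tau=\mathbb E_\psi\big[(S'-AS)|S'|^2\big]+A\,\mathbb E_\psi\big[S(|S'|+|S|)(|S'|-|S|)\big].$$
By Cauchy–Schwarz, the norm of the right side is at most
$$(1+2\sqrt2)\,d\,(\mathbb E_\psi|S|^4)^{1/2}\le8\,(e\,\mathbb E_\psi|S|^4)^{1/2}.$$
This proves the bound.

**Part 3.** For $K=1$, invariance gives $\Gamma=J+J^\top$, so $V=J^{-1}+J^{-\top}$. Under either hypothesis $A$ is symmetric, and
$$p+e=2\operatorname{tr}\big((\mathrm{Id}-A)^{-1}\big)\ge\frac{2p^2}{\operatorname{tr}(\mathrm{Id}-A)},\qquad W^2\le\mathbb E_\psi|S+S'|^2=4p-2\operatorname{tr}(\mathrm{Id}-A).$$
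Combining the two inequalities gives the claim. For $p=1$, the first is an equality, and the countermonotone coupling makes the second an equality. That coupling is admissible because it has $A\le0$. ∎

## D Proofs for two negative samples

Fix $\psi\in\Psi$ and put $Y=\phi(X)-\mu(\psi)$ with $X\sim p_\psi$. Let $\nu_a$ denote both the law and the density of $aY$, and write $\nu=\nu_1$. All constants in this appendix are independent of $\psi\in\Psi$ and $a\in[0.9,1]$.

### D.1 Auxiliary lemmas

**Lemma D.1.** *There are $r_0\in(0,1]$ and $M\ge0$ such that:*

1. *$\nu_a(y)\le Ce^{-c|y|}$ everywhere, and $\nu_a\ge c$ on $\mathbb B_{r_0}$;*
2. *$\nu_a(sy+(1-s)b)\ge c\,\nu_a(y)^{1/2}$ for $0<s\le\frac12$ and $b\in\mathbb B_{r_0}$;*
3. *$s\mapsto s^{-M}\nu(sy)$ is nonincreasing on $(0,\infty)$ for every $y$.*

*Proof.* It suffices to treat $a=1$ and then shrink $r_0$. Let $\nu^0$ be the log-concave function obtained from $\nu$ by deleting the factor $e^g$. The ratio of the two is bounded above and below.

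For $\psi'\in\mathcal D$, the function $e^{\psi'\cdot y-f(y)}$ is log-concave with finite positive integral, hence bounded. A neighbourhood of $\Psi$ lies in the convex hull of finitely many such $\psi'$. This gives the upper bound in item 1. The lower bound holds because $\mu(\Psi)$ is a compact subset of the interior of $\{f<\infty\}$.

Item 2 follows from item 1 and $\nu^0(sy+(1-s)b)\ge\nu^0(y)^s\nu^0(b)^{1-s}$.

For item 3, let $0<s\le1$. Log-concavity, item 1 and $1-s\le\log(1/s)$ give
$$\nu^0(sy)\ge\nu^0(y)\big(\nu^0(0)/\sup\nu^0\big)^{1-s}\ge s^C\nu^0(y).$$
Since $g$ is Lipschitz with compact support, $|\frac{d}{ds}g(\mu+sy)|\le C/s$ for almost every $s$. Thus $\nu(sy)\ge s^M\nu(y)$ for all $y$ and a suitable $M$. ∎

For a finite nonnegative measure $\pi$ on pairs of points, define the signed measure
$$D\pi=\int\Big(\tfrac12\delta_{y_1}+\tfrac12\delta_{y_2}-\delta_{(y_1+y_2)/2}\Big)\,d\pi(y_1,y_2).$$
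It records the effect of splitting mass at a midpoint equally between two endpoints. It has zero mass, and zero first moment whenever $\pi$ has a first moment.

The *cost* of $\pi$ is its image under the midpoint map. A signed measure is *cheap* if it equals $D\pi$ for some $\pi$ with cost at most $C\nu_a$. Sums and bounded nonnegative multiples of cheap measures are cheap.

**Lemma D.2.** *If $P$ is a probability measure on a closed ball $\mathbb B\subset\mathbb R^p$ with mean $b$, then $P-\delta_b=D\pi$ for some $\pi$ on $\mathbb B^2$ of mass at most $2p$. The same holds for mixtures of such differences.*

*Proof.* Suppose first that $P$ has two atoms. Split the mass at $b$ so that half lands on the nearer atom, and repeat with the other half. The total mass split is at most 2. The limit is carried by the two atoms and has mean $b$, so it is $P$.

If $P$ has at most $p+1$ atoms, separate them one at a time, which uses mass at most $2p$. Every finitely supported law with mean $b$ is a convex combination of such laws with mean $b$. Finally, the set of all $D\pi$ with $\pi$ on $\mathbb B^2$ of mass at most $2p$ is convex and weakly compact. It therefore contains the general case and all mixtures. ∎

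### D.2 Splitting along a ray

Put $\alpha=p+M$. Let $\rho_s$ be the law with density $\alpha r^{\alpha-1}s^{-\alpha}$ on $(0,s]$. For $a<1$, let $\sigma$ be $\rho_1$ conditioned on $(a,1]$, so that
$$\rho_1-\rho_a=(1-a^\alpha)(\sigma-\rho_a).\tag{5}$$

**Lemma D.3.** *For $0<t\le0.1$, there are $q(t)\in[1/\alpha,3/2]$ and a measure $\pi$ on $[0,1]^2$ with cost at most $C\rho_a$ such that*
$$\sigma-\rho_a=D\pi+q(t)(\rho_a-\rho_t).$$
*The construction is measurable in $t$, and $C$ does not depend on $t$.*

*Proof.* Start from $\rho_a$. Freeze its part on $(0,t]$, which is a multiple of $\rho_t$, and call the rest active. Repeat the following two steps.

1. Split active mass at $r\in(0.45,0.55)$ between $r-0.1$ and $r+0.1$. Both halves stay active.
2. For active mass at $r$, draw $l\sim\rho_t$ if $r\le0.45$, and $l\sim\sigma$ if $r\ge0.55$. Split the mass between $l$ and $2r-l$, and freeze the half at $l$.

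In step 2, the new active position lies in $(r,0.9)$ in the first case and in $[0.1,r)$ in the second. So the active mass stays in $(t,a]$, up to a null set, and its total halves in each round.

Let $\omega(r)=\min\{r,0.1\}^{\alpha-1}$, and suppose that the active density is at most $L\omega$ before a round. After step 1 it is at most $\frac32L\omega$. Each case of step 2 halves masses, doubles lengths, and has $\omega(r)\le\omega(2r-l)$. The new active density is therefore at most
$$2\cdot\tfrac14\cdot\tfrac32L\omega=\tfrac34L\omega.$$
The round costs at most $\frac52L\omega$. On $(0,a]$ we have $\omega\le\rho_a\le C\omega$, so all rounds together cost at most $C\rho_a$.

All frozen mass is a multiple of $\sigma$ or of $\rho_t$. In the limit,
$$w\sigma+(1-w)\rho_t-\rho_a=D\pi_0$$
for some $w$, where $\pi_0$ collects all the splittings. Put $\bar r=\alpha/(\alpha+1)\ge\frac12$. Comparing means gives
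$$w=\frac{\bar r(a-t)}{\int r\,d\sigma-\bar rt}.$$
The denominator lies in $[a-t,1]$, so $0.4\le w\le\bar r$. Take $\pi=\pi_0/w$ and $q=(1-w)/w$. ∎

### D.3 Splitting from a small ball

**Lemma D.4.** *For every $C_0$ there is $t_0\in(0,0.1]$ with the following property. Let $\lambda$ and $\gamma$ be probability densities with the same mean. Suppose that $C_0^{-1}\nu_a\le\lambda\le C_0\nu_a$, and that $\gamma$ is supported in $\mathbb B_{t_0}$ and bounded by $C_1$. Then $\lambda-\gamma$ is cheap, with a constant depending on $C_0$ and $C_1$.*

*Proof.* We take $t_0\le r_0/4$ and reduce it further below, independently of $C_1$.

**Step 1: reduction to a bounded law.** Draw $y_0\sim\lambda$ and $b_1,b_2,\ldots\sim\gamma$ independently, and set $y_j=(y_{j-1}+b_j)/2$. Let $k=k(y_0)$ be the least integer $k\ge1$ with $2^{-k}|y_0|\le r_0/4$. Then $2^k\le C(1+|y_0|)$, so $N:=\mathbb E2^k\le C$.

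Let $\pi_1=\mathbb E\sum_{j=1}^k2^j\delta_{(y_{j-1},b_j)}$. Its image under $D$ telescopes:
$$D\pi_1=\lambda+(N-1)\gamma-N\lambda',\tag{6}$$
where $\lambda'$ is the law of $y_k$ under the reweighted probability $\mathbb P'=(2^k/N)\mathbb P$.

Given $y_0$, the point $y_j$ has density at most $2^pC_1$ and lies within $t_0$ of $2^{-j}y_0$. At any such point $x$, Lemma D.1(2) gives $\nu_a(y_0)^{1/2}\le C\nu_a(x)$. The cost of $\pi_1$ therefore has density at most
$$C\nu_a(x)\int2^{k(y)}\nu_a(y)^{1/2}\,dy\le C\nu_a(x).$$
By (6), $\lambda-\gamma=D\pi_1+N(\lambda'-\gamma)$. It remains to show that $\lambda'-\gamma$ is cheap.

**Step 2: factoring $\lambda'$.** Let $\bar b$ be the mean of $\gamma$. By (6), it is also the mean of $\lambda'$. Under $\mathbb P'$, the point $b_k$ has law $\gamma$ and is independent of $v=(y_{k-1}+\bar b)/2$. Hence $\lambda'=\kappa*\gamma^\circ$, where $\kappa$ is the law of $v$ under $\mathbb P'$ and $\gamma^\circ$ is the law of $(b_1-\bar b)/2$.

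The law $\kappa$ has mean $\bar b$. Since $|v-2^{-k}y_0|\le t_0$, it is supported in $\mathbb B_{r_0/2}$. On $\mathbb B_{r_0/2}$ we have $k=1$, and the density of $y_0$ under $\mathbb P'$ is bounded below there. So the covariance of $2^{-k}y_0$ is at least $c\,\mathrm{Id}$, with $c$ independent of $t_0$. For small $t_0$, the covariance $\Sigma$ of $\kappa$ is at least $\frac c4\mathrm{Id}$.

After reducing $t_0$ again, for every $b\in\mathbb B_{t_0}$ the formula
$$P_b(dv)=\big(1+(b-\bar b)^\top\Sigma^{-1}(v-\bar b)\big)\kappa(dv)$$
defines a probability measure with mean $b$. Moreover $\int P_b\,\gamma(db)=\kappa$.

**Step 3: smoothing the cost.** Lemma D.2 now applies on $\mathbb B_{r_0/2}$ to both $\kappa-\gamma$ and $\gamma^\circ-\delta_0$. We have
$$\lambda'-\gamma=(\kappa-\gamma)*\gamma^\circ+(\gamma^\circ-\delta_0)*\gamma.$$
Translating both endpoints of a pair by an independent random vector convolves $D\pi$, and its cost, with the law of that vector. Each term on the right thus has a cost with density at most $2p\,2^pC_1$, supported in $\mathbb B_{r_0}$. By Lemma D.1(1), both terms are cheap. ∎

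### D.4 Proof of Theorem 4.1

By Lemma D.1(3), the density of $|Y|$ given $Y/|Y|$ is $r^{\alpha-1}$ times a nonincreasing function. It is therefore a mixture of the laws $\rho_s$. In other words, $Y$ has the law of $U\zeta$, where $U\sim\rho_1$ and $\zeta$ is an independent random vector. This is the representation of Olshen and Savage [19].

Take $t_0$ from Lemma D.4 with $C_0=3\alpha/2$. Apply Lemma D.3 on the ray $r\mapsto r\zeta$, with $t(\zeta)=t_0/\max\{1,|\zeta|\}$, and average over $\zeta$. By (5),
$$\frac{\nu-\nu_a}{1-a^\alpha}=D\pi+\bar q\,(\lambda-\gamma).\tag{7}$$
Here $\pi$ has cost at most $C\nu_a$, and $\bar q=\mathbb E\,q(t(\zeta))$. The measures $\lambda$ and $\gamma$ are the laws of $aU\zeta$ and $t(\zeta)U\zeta$ after the law of $\zeta$ is reweighted by $q(t(\zeta))/\bar q$.

We check the hypotheses of Lemma D.4.

- The weight lies in $[C_0^{-1},C_0]$, which gives the bounds on $\lambda$.
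- Taking first moments in (7) shows that $\lambda$ and $\gamma$ have the same mean.
- The law $\gamma$ is supported in $\mathbb B_{t_0}$.
- The law $\gamma$ is at most $C_0$ times the sum of the laws of $t_0Y$ and $t_0U\zeta/|\zeta|$. The first has a bounded density. So does the second, because $\alpha\ge p$ and the direction $\zeta/|\zeta|$ has a bounded density on the sphere by Lemma D.1(1).

Hence the left side of (7) is cheap. When $a$ is close enough to 1, uniformly in $\psi$, we obtain $\nu-\nu_a=D\pi'$ with cost at most $C(1-a^\alpha)\nu_a\le\nu_a$.

Add mass to $\pi'$ on the diagonal until its cost equals $\nu_a$, and symmetrize it in its two coordinates. Neither operation changes $D\pi'$. The result is the law of a pair $(Y_1,Y_2)$ whose midpoint has law $\nu_a$ and whose two marginals equal $\nu_a+D\pi'=\nu$. Setting $Y=(Y_1+Y_2)/(2a)$ gives a coupling of three copies of $\nu$ that satisfies (3).

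For fixed $a$, the sets of such couplings are nonempty and uniformly tight over $\psi\in\Psi$, and their graph is closed. The Kuratowski–Ryll-Nardzewski theorem gives a Borel selection. Disintegrating it with respect to $Y$ gives the sampler. Finally, (3) yields $J=(1-a)\mathcal I$, $\Gamma=(1-a)^2\mathcal I$ and $R=0$. ∎

## E Proofs for discrete statistics

In this appendix $Y=\phi(X)$, with finite support $\mathcal Y$ and probabilities $p_\psi(y)$. After an affine change of $\phi$, we may assume that $0\in\mathcal Y$ and that $\mathcal Y$ generates the group $\mathbb Z^p$. We write $\mathbf e_i$ for the coordinate vectors.

Let $G$ be the set of interior points $\psi$ of $\Psi$ such that, for every $\varepsilon>0$, some $c>0$ satisfies
$$\|q\cdot\mu(\psi)\|_{\mathbb Z}\ge c|q|^{-p-\varepsilon}\qquad\text{for all }q\in\mathbb Z^p\setminus\{0\}.\tag{8}$$
By the Borel–Cantelli lemma, almost every vector $\mu$ has this property. Since $\psi\mapsto\mu(\psi)$ is a diffeomorphism onto its image, $G$ has full measure.

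### E.1 The lower bound

Fix $\psi=\psi^\star\in G$. The constants below do not depend on $K$ or on the sampler. The variable $F=K\mathbf e_1\cdot h$ is integer-valued with mean zero, and
$$F=b\cdot(Y-\mu)+R_1,\qquad b=K\mathcal I^{-1}J^\top\mathbf e_1,\qquad R_1=b^\top\mathcal IJ^{-1}R.$$
We have $0<|b|\le CK$, because $J$ is invertible and $h$ is bounded. With $v=\mathbb E_\psi R_1^2$, formula (2) gives
$$e\ge c\,v/|b|^2.\tag{9}$$
If $v$ exceeds a small constant $v_0$, this is at least $cK^{-2}$ and we are done. Assume from now on that $v\le v_0$.

Let $z(y)$ be an integer nearest to $b\cdot(y-\mu)$. Since $F$ is an integer, $|z(Y)-b\cdot(Y-\mu)|\le|R_1|$. Every point of $\mathcal Y$ has positive probability, so
$$|z(y)-b\cdot(y-\mu)|\le C\sqrt v\qquad(y\in\mathcal Y).\tag{10}$$
Also $F-z(Y)$ is an integer of modulus at most $2|R_1|$, so
$$\mathbb E_\psi|F-z(Y)|\le\mathbb E_\psi|F-z(Y)|^2\le4v.\tag{11}$$

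By (10), $b\cdot y$ is within $C\sqrt v$ of the integer $z(y)-z(0)$. As $\mathcal Y$ generates $\mathbb Z^p$, the vector $b$ is within $C\sqrt v$ of some $q\in\mathbb Z^p$. The integer $z(y)-z(0)-q\cdot y$ then has modulus at most $C\sqrt v$, so it vanishes if $v_0$ is small. Now (11) and $\mathbb E_\psi F=0$ give
$$|z(0)+q\cdot\mu|\le4v.$$

If $q\ne0$, then (8) gives $v\ge cK^{-p-\varepsilon}$, and (9) gives $e\ge cK^{-p-2-\varepsilon}$.

If $q=0$, then $z\equiv0$ on $\mathcal Y$, so $\mathbb E_\psi|F|\le4v$. It follows that $|b|=|\mathcal I^{-1}\mathbb E_\psi[F(Y-\mu)]|\le Cv$. Then (9) gives $e\ge c/v\ge c/v_0$, which is stronger than required. ∎

### E.2 The upper bound

**Step 1: the target sum.** Fix a small $\delta\in(0,1)$, depending only on the model and $\Psi$. For $\psi\in\Psi$, let $b_i$ minimize $\|b\cdot\mu(\psi)\|_{\mathbb Z}$ over the integer vectors with $|b-K\mathbf e_i|\le\delta K$, breaking ties lexicographically. Let $B$ be the matrix with rows $b_i$.

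Round each $b_i\cdot\mu$ without bias to a neighbouring integer $N_i$, independently of each other and of $Y$. Then $\operatorname{Var}N_i\le\|b_i\cdot\mu\|_{\mathbb Z}$. We will draw negative samples whose statistics sum to
$$T=KY-BY+N\in\mathbb Z^p.$$
The vector
$$d=T/K-\mu=(\mathrm{Id}-B/K)(Y-\mu)+(N-B\mu)/K$$
has mean zero and norm at most $C(\delta+1/K)$.

**Step 2: realizing the sum.** For $y\in\mathcal Y$, put
$$x_y=Kp_\psi(y)\big(1+(y-\mu)^\top\mathcal I^{-1}d\big).$$
Then $\sum_yx_y=K$, $\sum_yx_yy=T$ and $\mathbb E_\psi x_y=Kp_\psi(y)$. For small $\delta$ and large $K$, we also have $x_y\ge cK$, uniformly on $\Psi$.

The map $(n_y)\mapsto(\sum_yn_y,\sum_yn_yy)$ sends $\mathbb Z^{\mathcal Y}$ onto $\mathbb Z^{p+1}$. Its integer preimages of $(K,T)$ form a translate of a fixed lattice, and this lattice spans the real kernel of the map. Write $(x_y)$ as one such preimage plus a real combination of a fixed basis of the lattice, and round the coefficients without bias. This yields integers $n_y$ with
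$$\sum_yn_y=K,\qquad\sum_yn_yy=T,\qquad\mathbb E[n_y\mid Y,N]=x_y,\qquad|n_y-x_y|\le C.$$
They are nonnegative for large $K$. List $n_y$ copies of each $y$ in uniformly random order. Each entry of the list equals $y$ with probability $\mathbb E_\psi n_y/K=p_\psi(y)$, so we have defined a $K$-sampler $Q^K$.

**Step 3: its variance.** We have $Kh=B(Y-\mu)-(N-B\mu)$. Hence $J=B\mathcal I/K$, which satisfies A2 for small $\delta$, uniformly in $K$. Also $R=-(N-B\mu)/K$, so
$$e\le CK^{-2}\sum_{i=1}^p\|b_i\cdot\mu\|_{\mathbb Z}.\tag{12}$$

At $\psi^\star\in G$, a tie $\|b\cdot\mu\|_{\mathbb Z}=\|b'\cdot\mu\|_{\mathbb Z}$ forces $b'=\pm b$ by (8). Opposite vectors cannot both be candidates, since $\delta<1$. Each minimizer is therefore unique, so $B$ is constant near $\psi^\star$ and A3 holds.

**Step 4: the approximation error.** We use a standard transference argument [20]. Fix $\psi^\star\in G$. For $L\ge1$, the lattice
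$$\big\{\big(b/L,\ L^p(b\cdot\mu-n)\big):b\in\mathbb Z^p,\ n\in\mathbb Z\big\}\subset\mathbb R^{p+1}$$
has covolume 1. Its nonzero vectors have length at least $cL^{-\varepsilon}$. This follows from (8) when $0<|b|\le L$, and is immediate otherwise.

By Minkowski's second theorem, the product of the $p+1$ successive minima of a lattice of covolume 1 is at most a constant depending on $p$. The largest minimum is thus at most $CL^{p\varepsilon}$, and every point of $\mathbb R^{p+1}$ is within $C'L^{p\varepsilon}$ of the lattice. Applying this to $(K\mathbf e_i/L,0)$ gives an integer vector $b$ with
$$|b-K\mathbf e_i|\le C'L^{1+p\varepsilon},\qquad\|b\cdot\mu\|_{\mathbb Z}\le C'L^{-p+p\varepsilon}.$$
For large $K$, choose $L$ so that $C'L^{1+p\varepsilon}=\delta K$. By the minimality of $b_i$,
$$\|b_i\cdot\mu\|_{\mathbb Z}\le CK^{-p(1-\varepsilon)/(1+p\varepsilon)}.$$
Enlarging $C$ covers the remaining values of $K$. Since $\varepsilon>0$ is arbitrary, substitution into (12) completes the proof of Theorem 4.2. ∎
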